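\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\dfn}[1]{\textbf{\emph{#1}}}
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Prior-free sequential mechanisms for public project problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Efficient public decisions in general cannot be implemented in dominant
strategies with a balanced budget. We ask how much of the resulting loss
remains when arbitrary sequential mechanisms are allowed. There are $n\geq 3$
risk neutral players with private values, unlimited liability and no
participation constraints. They receive finitely many signals from an
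arbitrarily correlated common prior that the designer does not know. For a
choice among $m$ projects with values in $[-1,1]$ we construct one budget
balanced sequential mechanism whose expected total welfare loss is
$O(\min\{1,\sqrt{\ln(m+1)/n}\})$ for every prior and in every perfect Bayesian
equilibrium. Up to a constant factor this is the best worst-case bound for
mechanisms without subsidies, even if they are tailored to the prior. For the
classical public project problem with cost $c$ we show that the best guarantee
on the expected deficit is $\Theta(c/\sqrt n)$ when the decision has to be
arbitrarily close to efficient. The best guarantee on the total loss is
$c/n^{3/2}$, up to a logarithmic factor.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Groves mechanisms lead to efficient decisions in dominant strategies, but for
public projects their taxes cannot be made to add up to zero \cite{GL79}. If no
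subsidy is available, some money has to leave the group. This amount, the
\emph{deficit} of the players, is lost welfare. In the public project problem
no feasible Groves mechanism improves on the pivotal mechanism at all type
profiles simultaneously \cite{ACGM08}.

Apt and Est\'evez-Fern\'andez \cite{AE09} asked how far the deficit can be
reduced if the players speak in public, one after another. They found
strategies that reduce it in the sequential pivotal mechanism. Their analysis
needs no prior, but each strategy is a best response only on the assumption
that later players do not react to what they hear.

We take up the same question for players who anticipate such reactions. We
allow all sequential mechanisms, including those in which a player speaks many
times. The mechanism must still be \emph{prior-free}: it may depend neither on
the distribution of the types nor on what the players know about each other.

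\subsection{Contributions}

We evaluate a mechanism by its expected loss in the worst equilibrium under the
worst finite information structure with a common prior. The loss is the sum of
the deficit $B$ and the inefficiency $I$ of the decision. Both are totals over
all $n\geq3$ players.

Consider first a choice among $m$ projects with values in $[-1,1]$, and put
$\lambda:=\min\{1,\sqrt{\ln(m+1)/n}\}$. We construct a prior-free, exactly
budget balanced sequential mechanism with expected loss at most $5\lambda$. So
for fixed $m$ the total loss tends to zero as the group grows. The known
dominant strategy mechanisms lose at least a constant in the worst case.
Conversely, we exhibit a prior under which every Bayes--Nash equilibrium of
every feasible mechanism satisfies
\[
\E B+n\,\E I=\Omega(n\lambda).
\]
Hence the optimal loss is $\Theta(\lambda)$. We also show that the optimal
deficit is $\Theta(n\lambda)$ when the inefficiency has to be arbitrarily
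small.

For the public project problem studied in \cite{AE09}, with cost $c$ and values
in $[0,c]$, the corresponding optimal deficit is $\Theta(c/\sqrt n)$. The
optimal total loss lies between $\Omega(c/n^{3/2})$ and $O(c\ln n/n^{3/2})$.

The upper bounds share one idea. Before reporting their types, the players
publicly forecast each other's types and settle the forecasts among themselves.
In every equilibrium this makes any $n-1$ of the (rounded) types nearly
independent, given the transcript. One type is always left out, that of the
counterparty to the bet. The lower bound shows that the remaining dependence
among all $n$ types is a real obstacle.

These are results about what incentives permit. The forecasts are exponentially
long and the stakes are very large. We use risk neutrality, unlimited liability
and a public random draw. As in \cite{AE09}, there are no participation
constraints.

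\subsection{Related work}

The public project problem and the pivotal mechanism go back to \cite{Cla71}.
The worst-case deficit of Groves mechanisms for this problem was first studied
in \cite{NGDPJ12}. Recently Guo \cite{Guo26} reduced it to an
$O(1/\log\log n)$ fraction of the maximum of the cost and the total value.
Alternatively, one can balance the budget by ignoring a player and handing him
the taxes \cite{GL79}. Nath and Sandholm \cite{NS19} proved that every
deterministic, neutral, strategy-proof and budget balanced mechanism ignores a
player, and so can lose the whole range of one valuation. Ignoring a random
player still loses about half of this range for two alternatives. Our bounds
are smaller, at the price of giving up dominant strategies.

With a known independent prior, efficiency and budget balance are compatible
\cite{AG79}, also in a sequential mechanism \cite{CR85}. They are compatible
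under complete information \cite{JM92}, and for generic known beliefs on finite
type sets when $n\geq3$ \cite{ACG90}. The closest predecessor of our lower
bound is a three-player example in \cite{ACG03} in which they are not. We know
of no earlier estimate of the unavoidable loss as a function of $n$ and $m$.
That budget balance can separate ex post implementation from implementation on
all type spaces was shown in \cite{BM05}. Our worst-case criterion is that of
Brooks and Du \cite{BD23}, who study public goods with interdependent values
and voluntary participation.

Several ingredients are borrowed. Side bets on the reports of other players
come from \cite{CM88}, and their limits are discussed in \cite{Nee04}.
Mechanisms that ask the players for their beliefs appear in
\cite{CK99,ACM12}. We use the quadratic scoring rule \cite{Bri50}, the
martingale argument for agreement by repeated announcements \cite{GP82,Aar05},
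and Groves taxes smoothed by entropy \cite{HK12}. The lower bound adds up
incentive constraints along a flow, as in \cite{CDW16}. It combines this with
the alternating sums used for dominant strategies in \cite{Wal80}.

\subsection{Plan of the paper}

Section \ref{sec:prelim} fixes the model. In Section \ref{sec:seq} we introduce
the mechanisms with forecasts and reduce their analysis to a static problem.
Sections \ref{sec:many} and \ref{sec:public} contain the bounds for $m$
projects and for the public project problem. In Section \ref{sec:point} we
explain why the guarantees are stated in expectation. Section \ref{sec:conc}
lists some open problems. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

There are $n\geq3$ players and a set $D=\{0,1,\ldots,m\}$ of \dfn{decisions},
where $m\geq1$ and $0$ is the status quo. The \dfn{type} of player $i$ is the
vector $\theta_i=(\theta_i(d))_{d\in D}$ of his values. It lies in a compact
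convex set $\Theta_i\subseteq\{0\}\times\mathbb{R}^m$. Put
$\Theta:=\Theta_1\times\cdots\times\Theta_n$ and
\[
V(\theta):=\sum_{i=1}^n\theta_i,\qquad W(\theta):=\max_{d\in D}V(\theta)(d).
\]
Let $f(\theta)$ be a decision that attains the maximum.

An \dfn{outcome} is a lottery $y$ over $D$ together with a vector
$t\in\mathbb{R}^n$ of taxes. It gives player $i$ the utility
$\theta_i\cdot y+t_i$. Its \dfn{inefficiency} and \dfn{deficit} are
\[
I:=W(\theta)-V(\theta)\cdot y,\qquad B:=-\sum_{i=1}^n t_i .
\]
The social welfare equals $W-I-B$, and we call $I+B$ the \dfn{loss}.

A \dfn{mechanism} is any game form that ends in outcomes. It is \dfn{feasible}
if always $B\geq0$ and \dfn{budget balanced} if always $B=0$. A \dfn{direct
mechanism} maps $\Theta$ to outcomes. It is \dfn{incentive compatible} if
truth-telling is a dominant strategy. When a direct mechanism involves a random
draw, we average its lotteries and taxes over the draw. A \dfn{Groves
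mechanism} takes the decision $f(\theta)$ and uses the taxes
$t_i(\theta)=\sum_{j\neq i}\theta_j(f(\theta))+h_i(\theta_{-i})$. It is
incentive compatible for all functions $h_i$.

For $a\in\mathbb{R}^D$ and $\gamma>0$ let $\sigma_\gamma(a)$ be the lottery
with probabilities proportional to $e^{a(d)/\gamma}$. It is Lipschitz in $a$
and is the unique maximizer of $a\cdot y+\gamma\Ent(y)$, where
$\Ent(y)\in[0,\ln(m+1)]$ is the entropy of $y$.

We study two decision problems.

\paragraph{The $m$-project problem.}
Here $\Theta_i=\{0\}\times[-1,1]^m$. At most one of $m$ projects is carried
out, and the values are net of cost shares.

\paragraph{The public project problem.}
Here $m=1$ and $\theta_i(1)=x_i-\frac cn$, where $c>0$ is the cost of the
project and $x_i\in[0,c]$ is its value for player $i$.

\medskip
An \dfn{information structure} consists of a finite set of \dfn{signals} for
each player, a common prior $p$ on the signal profiles $s=(s_1,\ldots,s_n)$,
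and a type $\theta_i(s_i)\in\Theta_i$ for each signal $s_i$. Player $i$
observes $s_i$. So he knows his own type, and he may know anything about the
types and the knowledge of the others. The structure is commonly known to the
players.

\section{Sequential mechanisms with forecasts}\label{sec:seq}

In a \dfn{sequential mechanism} the players make finitely many public
announcements, one at a time and in a fixed order. The outcome depends on the
announcements and on a final random draw. By an \dfn{equilibrium} we mean a
weak perfect Bayesian equilibrium, possibly mixed. That is, each player acts
optimally given his beliefs after every history, and the beliefs follow Bayes'
rule on the path of play.

A sequential mechanism \dfn{guarantees} deficit $\beta$ and inefficiency
$\alpha$ if under every information structure it has an equilibrium, and every
equilibrium satisfies $\E B\leq\beta$ and $\E I\leq\alpha$. We then also say
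that it guarantees loss $\alpha+\beta$. A prior may be a point mass. So for a
direct mechanism played truthfully the analogous notion is the usual worst case
over $\Theta$.

\begin{example}
Let $n$ be odd, $m=1$ and $\theta_i(1)=\pm1$. Suppose that we balance the
budget by ignoring a random player. If the signs are independent and fair, the
others are tied with probability $O(1/\sqrt n)$, so little is lost. Now let the
profile be uniform among those with sum $\pm1$. The others are then tied with
probability above $\frac12$, and the expected loss exceeds $\frac14$. However,
in this case $\E[\theta_j(1)\mid\theta_i]=-\theta_i(1)/n$ for $j\neq i$. So an
accurate forecast by the ignored player would reveal his type. \HB
\end{example}

To exploit this in general we need two notions. Call a function $F$ on $\Theta$
\dfn{split} if $F(\theta)=\sum_{j}F_j(\theta_{-j})$ for some functions $F_j$.
Let $\pi=\pi_1\times\cdots\times\pi_n$ range over the finitely supported
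product distributions on $\Theta$. A family $(F^\pi)$ is \dfn{uniformly split}
if the summands $F^\pi_j$ can be chosen with a bound and a Lipschitz constant
that do not depend on $\pi$.

Suppose that a direct mechanism $M^\pi$ is given for each $\pi$. We also need
the direct mechanism $M^0$ that draws a player $i$ uniformly, chooses
$y=\sigma_1(\theta_i)$ and makes player $i+1$ pay $\Ent(y)$ to player $i$.
(Players are numbered modulo $n$.) It is budget balanced. Since
$\theta_i(0)=0$, the map $\sigma_1$ is injective on $\Theta_i$, so
truth-telling is strictly dominant in $M^0$.

The \dfn{forecast mechanism} has as parameters finite sets
$Q_i\subseteq\Theta_i$, numbers $\delta,\eta\in(0,1)$, an integer $T$ and
stakes $A_1,A_2,\ldots>0$. It proceeds as follows.

\begin{enumerate}
\item There are $T$ rounds. Each round has one \dfn{slot} for every ordered
pair $(i,j)$ of distinct players. If the $k$th slot overall belongs to $(i,j)$,
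player $i$ announces a distribution $\varphi_k$ on $\prod_{l\neq i,j}Q_l$. He
picks it from a fixed finite $\frac\delta2$-net of such distributions, in the
Euclidean norm.

\item Players $1,\ldots,n$ report their types in turn. Let $X_i$ be the report
of player $i$ rounded to a nearest point of $Q_i$ by a fixed rule.

\item For each slot $k$, belonging to $(i,j)$, player $i$ pays player $j$ the
penalty $A_k\|\varphi_k-\one_{X_{-ij}}\|_2^2$. Here $\one_{X_{-ij}}$ is the
point mass at $X_{-ij}:=(X_l)_{l\neq i,j}$.

\item A round $\tau$ is drawn uniformly. Let $\pi_i$ be the $i$th marginal of
the forecast in slot $(i+1,i+2)$ of round $\tau$. With probability $1-\eta$ the
mechanism $M^\pi$ is applied to the unrounded reports. Otherwise $M^0$ is
applied.
\end{enumerate}

The penalties cancel in the budget. Moreover, the report of a player does not
enter any penalty that he pays or receives.

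\begin{theorem}\label{thm:red}
Let the mechanisms $M^\pi$ be feasible and incentive compatible, with taxes
bounded uniformly in $\pi$. Suppose that at every type profile their deficit
and inefficiency are at most $F^\pi$ and $G^\pi$, respectively, where $(F^\pi)$
and $(G^\pi)$ are uniformly split and
\[
\E_\pi F^\pi\leq\beta,\qquad \E_\pi G^\pi\leq\alpha\qquad\text{for all }\pi .
\]
Then for every $\varepsilon>0$ the parameters can be chosen so that the
forecast mechanism guarantees deficit $\beta+\varepsilon$ and inefficiency
$\alpha+\varepsilon$. It is feasible, and it is budget balanced if all $M^\pi$
are.
\end{theorem}

So it suffices to design mechanisms for known independent priors, provided that
we bound their losses by split functions. For efficient decisions we do this
with the following observation.

\begin{lemma}\label{lem:sand}
Let $L\leq W\leq U$, where $L$ and $U=\sum_jU_j(\theta_{-j})$ are split. Then
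the Groves mechanism with $h_j:=-(n-1)U_j$ is feasible, and its deficit is at
most the split function $(n-1)(U-L)$.
\end{lemma}

\noindent\textbf{Proof.} The taxes add up to $(n-1)(W-U)$. \HB

\section{The $m$-project problem}\label{sec:many}

The following is our main result.

\begin{theorem}\label{thm:many}
There is an absolute constant $\kappa>0$ with the following property. Consider
the $m$-project problem with $n\geq3$ and $m\geq1$, and let
$\lambda:=\min\{1,\sqrt{\ln(m+1)/n}\}$.
\begin{enumerate}
\item[(i)] Some budget balanced sequential mechanism guarantees inefficiency
$5\lambda$.
\item[(ii)] For every $\varepsilon>0$ some feasible sequential mechanism
guarantees inefficiency $\varepsilon$ and deficit $7n\lambda$.
\item[(iii)] There is an information structure under which every Bayes--Nash
equilibrium of every feasible mechanism satisfies
\[
\E B+n\,\E I\geq\kappa n\lambda .
\]
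\end{enumerate}
\end{theorem}

By $(iii)$ the expected loss is at least $\kappa\lambda$, so $(i)$ is optimal
up to a constant factor. The same holds for $(ii)$ once
$\varepsilon\leq\kappa\lambda/2$. Insisting on efficient decisions thus
multiplies the optimal loss by a factor of order $n$. The mechanism in $(iii)$
may depend on the information structure, may use private messages, and may be
evaluated in its best equilibrium. In the worst case all these advantages
together are worth only a constant factor.

In $(i)$ the mechanism $M^\pi$ replaces the reports of two random players by
their means under $\pi$, and these two players absorb the taxes. We ignore two
players, not one, because the resulting error is then bounded by a split
function.

In $(iii)$ the prior has full support and any $n-1$ signals are independent.
Each player almost always has one of two types, and the parity of the profile
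is biased. With probability of order $1/n$ his type lies between these two.
Such rare types force the taxes of a nearly efficient mechanism to behave like
Groves taxes when they are summed against the parity.

\section{Public project problem}\label{sec:public}

In the public project problem a single value can be $n$ times larger than a
cost share. Theorem \ref{thm:many} applied to the range $c$ is therefore weak:
it gives a deficit of order $c\sqrt n$. The next result shows that the relevant
scale is the cost share $c/n$.

\begin{theorem}\label{thm:public}
There are absolute constants $C,\kappa>0$ such that the following holds for the
public project problem with $n\geq3$ and $c>0$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ some feasible sequential mechanism
guarantees inefficiency $\varepsilon$ and deficit $Cc/\sqrt n$.
\item[(ii)] Some feasible sequential mechanism guarantees loss
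$Cc\ln n/n^{3/2}$.
\item[(iii)] There is an information structure under which every Bayes--Nash
equilibrium of every feasible mechanism satisfies
$\E B+n\,\E I\geq\kappa c/\sqrt n$.
\end{enumerate}
\end{theorem}

The worst-case deficit of the pivotal mechanism is of order $c$. By $(i)$ and
$(iii)$, sequential mechanisms with arbitrarily small inefficiency can reduce
it by a factor of order $\sqrt n$, and by no more.

The inefficiency $\varepsilon$ in $(i)$ and in Theorem \ref{thm:many}$(ii)$ is
caused only by $M^0$. If we set $\eta=0$, there are still equilibria with
truthful reports after every history. In these the decision is exactly
efficient, and the same proof gives the same bounds on the deficit.

\section{Comments on pointwise guarantees}\label{sec:point}

Our bounds concern the expected deficit, whereas the comparison in \cite{AE09}
is made at each type profile. For efficient decisions, bounds of the latter
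kind cannot improve on Groves mechanisms. Write $I(s)$ and $B(s)$ for the
expected inefficiency and deficit given the signal profile $s$.

\begin{theorem}\label{thm:point}
Consider any decision problem of Section \ref{sec:prelim} and a bounded
function $b:\Theta\to[0,\infty)$. Suppose that for every information structure
some mechanism has a Bayes--Nash equilibrium in which $I(s)=0$ and
$0\leq B(s)\leq b(\theta(s))$ whenever $p(s)>0$. Then some feasible Groves
mechanism has deficit at most $b(\theta)$ for all $\theta\in\Theta$.
\end{theorem}

By \cite{ACGM08}, in the public project problem no feasible Groves mechanism
has a deficit that is everywhere at most that of the pivotal mechanism and
somewhere smaller. By Theorem \ref{thm:point}, no such improvement can be
secured in efficient Bayes--Nash equilibria under all information structures
either. So the improvement in \cite{AE09} depends on the solution concept used
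there.

\section{Concluding remarks}\label{sec:conc}

We determined the order of the least loss that a prior-free mechanism can
guarantee in the $m$-project problem, and of the least deficit of a nearly
efficient one in the public project problem. Public sequential announcements
suffice to attain both.

Two questions remain open. One is whether the factor $\ln n$ in Theorem
\ref{thm:public}$(ii)$ is needed. The other is what can be guaranteed when the
length of the announcements and the stakes are polynomial in $n$.

\begin{thebibliography}{99}

\bibitem{Aar05} S. Aaronson. The complexity of agreement. In \emph{Proc. STOC},
2005.

\bibitem{ACGM08} K.R. Apt, V. Conitzer, M. Guo, and E. Markakis. Welfare
undominated Groves mechanisms. In \emph{Proc. WINE}, 2008.

\bibitem{AE09} K.R. Apt and A. Est\'evez-Fern\'andez. Sequential pivotal
mechanisms for public project problems. In \emph{Proc. SAGT}, 2009.
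arXiv:0810.1383.

\bibitem{ACG90} C. d'Aspremont, J. Cr\'emer, and L.-A. G\'erard-Varet.
Incentives and the existence of Pareto-optimal revelation mechanisms.
\emph{J. Economic Theory}, 51, 1990.

\bibitem{ACG03} C. d'Aspremont, J. Cr\'emer, and L.-A. G\'erard-Varet.
Correlation, independence, and Bayesian incentives. \emph{Social Choice and
Welfare}, 21, 2003.

\bibitem{AG79} C. d'Aspremont and L.-A. G\'erard-Varet. Incentives and
incomplete information. \emph{J. Public Economics}, 11, 1979.

\bibitem{ACM12} P. Azar, J. Chen, and S. Micali. Crowdsourced Bayesian
auctions. In \emph{Proc. ITCS}, 2012.

\bibitem{BM05} D. Bergemann and S. Morris. Robust mechanism design.
\emph{Econometrica}, 73, 2005.

\bibitem{Bri50} G.W. Brier. Verification of forecasts expressed in terms of
probability. \emph{Monthly Weather Review}, 78, 1950.

\bibitem{BD23} B. Brooks and S. Du. Robust mechanisms for the financing of
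public goods. Working paper, 2023.

\bibitem{CDW16} Y. Cai, N.R. Devanur, and S.M. Weinberg. A duality-based
unified approach to Bayesian mechanism design. In \emph{Proc. STOC}, 2016.

\bibitem{CK99} J. Choi and T. Kim. A nonparametric, efficient public good
decision mechanism: undominated Bayesian implementation. \emph{Games and
Economic Behavior}, 27, 1999.

\bibitem{Cla71} E.H. Clarke. Multipart pricing of public goods. \emph{Public
Choice}, 11, 1971.

\bibitem{CM88} J. Cr\'emer and R.P. McLean. Full extraction of the surplus in
Bayesian and dominant strategy auctions. \emph{Econometrica}, 56, 1988.

\bibitem{CR85} J. Cr\'emer and M.H. Riordan. A sequential solution to the
public goods problem. \emph{Econometrica}, 53, 1985.

\bibitem{GP82} J. Geanakoplos and H. Polemarchakis. We can't disagree forever.
\emph{J. Economic Theory}, 28, 1982.

\bibitem{GL79} J.R. Green and J.-J. Laffont. \emph{Incentives in Public
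Decision-Making}. North-Holland, 1979.

\bibitem{Guo26} M. Guo. Asymptotically optimal public project redistribution
without bounded precision: a complex-analytic proof. arXiv:2610.10995, 2026.

\bibitem{HK12} Z. Huang and S. Kannan. The exponential mechanism for social
welfare: private, truthful, and nearly optimal. In \emph{Proc. FOCS}, 2012.

\bibitem{JM92} M. Jackson and H. Moulin. Implementing a public project and
distributing its cost. \emph{J. Economic Theory}, 57, 1992.

\bibitem{KW82} D.M. Kreps and R. Wilson. Sequential equilibria.
\emph{Econometrica}, 50, 1982.

\bibitem{Mye81} R.B. Myerson. Optimal auction design. \emph{Mathematics of
Operations Research}, 6, 1981.

\bibitem{NGDPJ12} V. Naroditskiy, M. Guo, L. Dufton, M. Polukarov, and N.R.
Jennings. Redistribution of VCG payments in public project problems. In
\emph{Proc. WINE}, 2012.

\bibitem{NS19} S. Nath and T. Sandholm. Efficiency and budget balance in
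general quasi-linear domains. \emph{Games and Economic Behavior}, 113, 2019.

\bibitem{Nee04} Z. Neeman. The relevance of private information in mechanism
design. \emph{J. Economic Theory}, 117, 2004.

\bibitem{Wal80} M. Walker. On the nonexistence of a dominant strategy mechanism
for making optimal public decisions. \emph{Econometrica}, 48, 1980.

\end{thebibliography}

\section*{Appendix}

We first prove Theorem \ref{thm:red} and the upper bounds. Then we prove a
lemma from which the lower bounds and Theorem \ref{thm:point} follow.

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:red}.}

The claims about feasibility and budget balance are immediate. Let $U_0>0$
bound the difference between any two utilities that a player can obtain from
$M^0$ and the mechanisms $M^\pi$. Given the other parameters, choose the stakes
from the last slot backwards so that
\begin{equation}\label{eq:stakes}
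\tfrac34\delta^2A_k\geq U_0+2\sum_{l>k}A_l .
\end{equation}

\step{Step 1: In every equilibrium the reports are truthful after every
history.}

We use backward induction. Suppose that the claim holds for players
$i+1,\ldots,n$. Then the report of player $i$ affects no other report, and no
penalty that he pays or receives. For all forecasts and all reports of the
others, truth-telling is optimal in $M^\pi$ and uniquely optimal in $M^0$. So
it is his unique best response, whatever his beliefs are.

\step{Step 2: An equilibrium exists.}

If the reports are fixed to be truthful, the forecasting stage is a finite game
with perfect recall. Every such game has a sequential equilibrium \cite{KW82}.
Extend it by truthful reports, with beliefs given by Bayes' rule where
possible. By the argument of Step 1 a misreport never helps, so this is an
equilibrium.

\medskip
Now fix an information structure and an equilibrium. By Step 1,
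$X=(X_1,\ldots,X_n)$ is the rounded true type profile, whatever forecasts are
made. Let $H_k$ be the history of the first $k$ slots. We regard conditional
distributions as random vectors.

\step{Step 3: If slot $k$ belongs to $(i,j)$, then almost surely}
\begin{equation}\label{eq:acc}
\|\varphi_k-\PP(X_{-ij}\mid H_k,s_i)\|_2\leq\delta .
\end{equation}

Put $q:=\PP(X_{-ij}\mid H_{k-1},s_i)$. The expected penalty for announcing
$\varphi$ is $A_k\|\varphi-q\|_2^2$ plus a constant. If
$\|\varphi-q\|_2>\delta$, switching to the point of the net nearest to $q$
saves more than $\frac34\delta^2A_k$. The switch leaves the earlier penalties
unchanged. It changes the penalty of a slot $l>k$ by at most $2A_l$ and the
remaining utility by at most $U_0$. By (\ref{eq:stakes}) it is strictly
profitable, so $\|\varphi_k-q\|_2\leq\delta$ almost surely. Finally,
$\varphi_k$ is independent of $X$ given $(H_{k-1},s_i)$, so
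$q=\PP(X_{-ij}\mid H_k,s_i)$.

\step{Step 4: Any $n-1$ rounded types are nearly independent.}

Write $Y\approx Y'$ if $\E\|Y-Y'\|_1\leq C_0(\delta+T^{-1/2})$, where $C_0$
depends only on $n$ and the sizes of the sets $Q_i$. This relation is preserved
under conditional expectations and marginals. Let $H$ and $H'$ be the histories
just before and just after round $\tau$. All conditioning below includes
$\tau$.

The vectors $\PP(X\mid H_k)$ form a martingale of Euclidean norm at most $1$.
Its increments are orthogonal, so their expected squared norms add up to at
most $1$. The share of round $\tau$ is on average at most $1/T$. Hence, if $k$
is the slot of $(i,j)$ in round $\tau$,
\begin{equation}\label{eq:mart}
\PP(X\mid H_k)\approx\PP(X\mid H).
\end{equation}
Conditioning (\ref{eq:acc}) on $H_k$ and using (\ref{eq:mart}) gives
\begin{equation}\label{eq:pub}
\varphi_k\approx\PP(X_{-ij}\mid H).
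\end{equation}
By (\ref{eq:acc}) and (\ref{eq:pub}),
$\PP(X_{-ij}\mid H_k,s_i)\approx\PP(X_{-ij}\mid H)$. Since $(H,X_i)$ is a
function of $(H_k,s_i)$, it follows that
$\PP(X_{-ij}\mid H,X_i)\approx\PP(X_{-ij}\mid H)$. Equivalently,
\[
\PP(X_{-j}\mid H)\approx\PP(X_i\mid H)\times\PP(X_{-ij}\mid H).
\]
This holds for all $i\neq j$. Taking marginals and splitting off one player at
a time, we get $\PP(X_{-j}\mid H)\approx\prod_{i\neq j}\PP(X_i\mid H)$. By
(\ref{eq:pub}), $\pi_i\approx\PP(X_i\mid H)$. Together with (\ref{eq:mart}) for
the last slot of the round, this yields
\begin{equation}\label{eq:ind}
\PP(X_{-j}\mid H')\approx\prod_{i\neq j}\pi_i\qquad\text{for all }j.
\end{equation}

\step{Step 5: Choice of the parameters.}

We may assume $\varepsilon<1$. Choose the sets $Q_i$ so fine that rounding
changes each $F^\pi_j$ and $G^\pi_j$ by at most $\varepsilon/(3n)$. These
functions are uniformly bounded and $\pi$ is determined by $H'$. So by
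(\ref{eq:ind}), for small $\delta$ and large $T$,
\[
\E F_j^\pi(X_{-j})\leq\E[\E_\pi F_j^\pi]+\varepsilon/(3n),
\]
and likewise for $G_j^\pi$. These choices depend neither on the information
structure nor on the equilibrium. Summing over $j$ gives
$\E F^\pi(\theta)\leq\beta+\frac23\varepsilon$ and
$\E G^\pi(\theta)\leq\alpha+\frac23\varepsilon$. The mechanism $M^0$ has no
deficit and bounded inefficiency, so a small $\eta$ completes the proof. \HB

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:many}$(i)$ and $(ii)$.}

Fix $\pi$. Let $\bar\theta_i$ be the mean of $\pi_i$, let
$z_i:=\theta_i-\bar\theta_i$, and put
\[
Z(\theta):=\frac1n\sum_{j=1}^n\ \max_{d\in D}\frac1{n-1}\sum_{i\neq j}z_i(d).
\]
Then $Z$ is split and $\frac1n\sum_iz_i(d)\leq Z$ for all $d$. Under $\pi$ the
vectors $z_i$ are independent. Each $z_i(d)$ has mean zero and lies in an
interval of length $2$. Hoeffding's lemma and the usual bound on a maximum of
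sub-Gaussian variables give
\[
\E_\pi Z\leq\min\Bigl\{2,\sqrt{2\ln(m+1)/(n-1)}\Bigr\}\leq2\lambda .
\]
Put $\gamma:=\lambda/(2\ln(m+1))$. All split functions in this proof have
summands that are bounded and Lipschitz uniformly in $\pi$.

\medskip\noindent$(i)$
The mechanism $M^\pi$ draws a pair $\{k,l\}$ of distinct players uniformly and
chooses
\[
y^{kl}:=\sigma_\gamma(a),\qquad\text{where}\quad
a:=\bar\theta_k+\bar\theta_l+\sum_{i\neq k,l}\theta_i .
\]
Each player $i\neq k,l$ receives
$t_i:=(a-\theta_i)\cdot y^{kl}+\gamma\Ent(y^{kl})$. Players $k$ and $l$ each
receive $-\frac12\sum_{i\neq k,l}t_i$. The budget is balanced and the taxes are
uniformly bounded. The reports of $k$ and $l$ have no effect. For the others
truth-telling is dominant by the maximizing property of $\sigma_\gamma$.

We have $V=a+z_k+z_l$ and
$a(f(\theta))-a\cdot y^{kl}\leq\gamma\ln(m+1)=\lambda/2$. So
\[
W-V\cdot y^{kl}\leq\lambda/2+(z_k+z_l)(f(\theta))-(z_k+z_l)\cdot y^{kl}.
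\]
Averaging over the pairs, we see that the inefficiency is at most
\[
G^\pi:=\lambda/2+2Z-\avg_{\{k,l\}}\,(z_k+z_l)\cdot y^{kl}.
\]
The lottery $y^{kl}$ depends on neither $\theta_k$ nor $\theta_l$. Hence
$z_k\cdot y^{kl}$ does not depend on $\theta_l$ and has mean zero under $\pi$,
and symmetrically for $z_l\cdot y^{kl}$. So $G^\pi$ is split and
$\E_\pi G^\pi\leq\frac92\lambda$. Apply Theorem \ref{thm:red} with
$\varepsilon=\lambda/2$.

\medskip\noindent$(ii)$
Put
\[
L:=\avg_{\{k,l\}}V\cdot y^{kl},\qquad
U:=\frac1n\sum_{j=1}^nW(\bar\theta_j,\theta_{-j})+Z .
\]
Both are split, because each $\theta_i\cdot y^{kl}$ omits $\theta_k$ or
$\theta_l$. By $(i)$, $0\leq W-L\leq G^\pi$. Averaging the inequalities
$W(\theta)\leq W(\bar\theta_j,\theta_{-j})+z_j(f(\theta))$ over $j$ gives
$W\leq U$. Since $W$ is convex, Jensen's inequality gives
$\E_\pi U\leq\E_\pi W+2\lambda$. Thus $\E_\pi(U-L)\leq\frac{13}2\lambda$. We
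may assume $\varepsilon\leq\lambda$, and the claim follows from Lemma
\ref{lem:sand} and Theorem \ref{thm:red}. \HB

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:public}$(i)$ and $(ii)$.}

By rescaling we may assume $c=1$. Then $W=(S-1)^+$, where $S:=\sum_ix_i$. Fix
$\pi$ and let $\bar x_i$ be the mean of $x_i$. For a set $J$ of players write
$S_J:=\sum_{i\in J}x_i$. Since $e^{-x}\leq1-x/2$ on $[0,1]$,
\begin{equation}\label{eq:chern}
\E_\pi e^{-S_J}\leq\exp\Bigl(-\tfrac12\sum_{i\in J}\bar x_i\Bigr).
\end{equation}

\noindent$(i)$
Say that players $1$ and $2$ have the smallest means. Put $J:=\{3,\ldots,n\}$
and $\Lambda:=\sum_{i\in J}\bar x_i$, so that
$\bar x_1,\bar x_2\leq\Lambda/(n-2)$. Let the $x_i'$ be independent copies of
the $x_i$ under $\pi$, and let $\E'$ be the expectation over them. For
$a\geq0$ define the following functions, which also depend on $x_J$:
\begin{align*}
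g(a)&:=\avg_{i\in J}\E'\bigl[(a+S_J-1)^+-(a+S_J-x_i+x_i'-1)^+\bigr],\\
q(a)&:=\avg_{i\in J}\E'\bigl|\one[a+S_J<1]-\one[a+S_J-x_i+x_i'<1]\bigr|.
\end{align*}
Then $g$ is Lipschitz and $|g'|\leq q$ almost everywhere. The function
$W-g(x_1+x_2)$ is split, since its $i$th term omits $x_i$. Hence so is $W-R$,
where
\[
R:=g(x_1+x_2)-g(x_1)-g(x_2)+g(0).
\]
If $x_1\leq x_2$, then
$|R|\leq\int_0^{x_1}q+\int_{x_2}^{x_1+x_2}q\leq\int_0^{2x_2}q$. By symmetry, in
all cases
\[
|R|\leq Y:=\int_0^{2x_1}q(a)\,da+\int_0^{2x_2}q(a)\,da .
\]
The function $Y$ is split. Its summands are Lipschitz uniformly in $\pi$. Each
is an average of lengths of intersections of two intervals whose endpoints are
affine in $x$.

We now bound $\E_\pi q(a)$ by the standard argument for influences of monotone
functions. Let $\phi:=\one[a+S_J<1]$, let $\phi_i$ be $\phi$ with $x_i$
replaced by $x_i'$, and let $\epsilon_i:=\mathrm{sign}(x_i-x_i')$. By
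monotonicity $|\phi-\phi_i|=\epsilon_i(\phi_i-\phi)$. Exchanging $x_i$ and
$x_i'$ shows that $\E[\epsilon_i\phi_i]=-\E[\epsilon_i\phi]$. The $\epsilon_i$
are independent with mean zero, and $\E\phi\leq e^{1-\Lambda/2}$ by
(\ref{eq:chern}). So by the Cauchy--Schwarz inequality
\[
\E_\pi q(a)=-\frac2{n-2}\,\E\Bigl[\phi\sum_{i\in J}\epsilon_i\Bigr]
\leq\frac{2e^{1/2-\Lambda/4}}{\sqrt{n-2}} .
\]
Since $x_1$ and $x_2$ are independent of $x_J$,
\[
\E_\pi Y\leq8\Lambda e^{1/2-\Lambda/4}(n-2)^{-3/2}\leq20(n-2)^{-3/2}.
\]
Apply Lemma \ref{lem:sand} with $L:=W-R-Y$ and $U:=W-R+Y$. The deficit is at
most $2(n-1)Y$, which has mean $O(1/\sqrt n)$. Theorem \ref{thm:red} gives the
claim.

\medskip\noindent$(ii)$
Put $\ell:=\lceil3\log_2n\rceil$. We may assume $\ell\leq n/2$. For the
finitely many other $n$ a constant decision without taxes will do. Let now
$\Lambda:=\sum_{i=1}^n\bar x_i$ and $h:=8(\Lambda+1)/n$. Let $J_0$ consist of
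the $\lfloor n/2\rfloor$ players with the smallest means. For $j\in J_0$ we
have $\bar x_j\leq2\Lambda/n\leq h/4$. Put
\[
z_j:=\min(x_j,h)-\E_\pi\min(x_j,h),\qquad z_J:=\sum_{j\in J}z_j .
\]
The mechanism $M^\pi$ draws a set $J\subseteq J_0$ of size $\ell$ uniformly. It
carries out the project with probability
\[
y^J:=\frac{1}{1+e^{-(S-z_J-1)/\gamma}},\qquad\gamma:=n^{-3/2}.
\]
Since $x_j-z_j$ equals $(x_j-h)^+$ plus a constant, $y^J$ is nondecreasing in
each value. So the usual taxes for a monotone rule \cite{Mye81},
\[
t_i^0(x):=\int_0^{x_i}y^J(a,x_{-i})\,da-\bigl(x_i-\tfrac1n\bigr)y^J(x),
\]
make it incentive compatible. Note that $|t_i^0|\leq1$.

Call a function $\phi$ \emph{flat in $j$} if replacing any $x_j\leq h$ by $0$
does not change it. Suppose that $\phi$ is flat in all $j\in J'$, where
$J'\subseteq J$ and $|J'|\geq\ell-1$. Put
\[
\Delta\phi(x):=\sum_{A\subseteq J'}(-1)^{|A|}\phi(0_A,x_{-A}).
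\]
Then $\phi-\Delta\phi$ is split, and $\Delta\phi$ vanishes unless $x_j>h$ for
all $j\in J'$. So for a fixed $j'\in J'$,
\[
|\Delta\phi|\leq2^{|J'|}\|\phi\|_\infty\prod_{j\in J'\setminus\{j'\}}\frac{x_j}h .
\]
The right side omits $x_{j'}$. Its mean is at most
$2^{2-|J'|}\|\phi\|_\infty\leq8n^{-3}\|\phi\|_\infty$. Hence there are split
functions $\phi^-\leq\phi\leq\phi^+$ with
\begin{equation}\label{eq:flat}
\E_\pi(\phi^+-\phi^-)\leq16n^{-3}\|\phi\|_\infty .
\end{equation}
Since $h\geq8/n$, they are uniformly split whenever $\phi$ is bounded and
Lipschitz uniformly in $\pi$. This is the case in both uses below.

\step{Deficit.}
The function $P:=\sum_it_i^0$ is flat in all $j\in J$. Subtract from each
$t_i^0$ the summand of $P^+$ that omits $x_i$. This preserves incentive
compatibility, and the deficit becomes $P^+-P$. It lies between $0$ and
$P^+-P^-$, which has mean at most $16n^{-2}$.

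\step{Inefficiency.}
Write $S-1=(S-z_J-1)+z_J$ and use the maximizing property of $\sigma_\gamma$.
This gives
\[
(S-1)\bigl(\one[S\geq1]-y^J\bigr)\leq
\gamma\ln2+\sum_{j\in J}z_j(1-y^J)-z_J\one[S<1].
\]
The function $z_j(1-y^J)$ is bounded by $1$ in absolute value and flat in all
members of $J\setminus\{j\}$. Its mean is at most $0$, because $z_j$ has mean
zero and is nondecreasing in $x_j$, while $1-y^J$ is nonincreasing in $x_j$. By
(\ref{eq:flat}) it has a split upper bound with mean at most $16n^{-3}$.

Fix a player $k\notin J_0$. The average of the last term over $J$ is at most
\[
\frac{\ell}{|J_0|}\,|z_{J_0}|\,e^{1-(S-x_k)},
\]
which omits $x_k$. We have $\E_\pi z_{J_0}^2\leq|J_0|h^2$, and
$\E_\pi e^{-2(S-x_k)}\leq e^{-(\Lambda-1)/2}$ by (\ref{eq:chern}). By the
Cauchy--Schwarz inequality the mean of this bound is at most
\[
\ell h|J_0|^{-1/2}e^{5/4-\Lambda/4}=O(\ell n^{-3/2}),
\]
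uniformly in $\Lambda$. Apply Theorem \ref{thm:red} with
$\varepsilon=n^{-3/2}$. \HB

\bigskip
The remaining proofs use the following information structure. Assume
$\Theta_i\subseteq\{0\}\times[-1,1]^m$. Take finite sets
$G_i\subseteq\Theta_i$, put $G:=\prod_iG_i$, and take $\chi:G\to[-1,1]$ such
that
\begin{equation}\label{eq:line}
\sum_{g_i\in G_i}\chi(g_i,g_{-i})=0\qquad\text{for all $i$ and $g_{-i}$.}
\end{equation}
For an integer $K\geq2$ put $\rho:=1+1/(nK^2)$ and $R:=nK^2+1$, so that
$R(1-1/\rho)=1$. Let $r(0):=1$ and $r(a):=R$ for $0<a<K$.

A signal of player $i$ is a triple $s_i=(g_i,g_i',a_i)$ with $g_i,g_i'\in G_i$
and $a_i\in\{0,\ldots,K-1\}$. Its type is $g_i+\frac{a_i}K(g_i'-g_i)$. Let
$\nu$ be the distribution under which all components are independent, $g_i$ and
$g_i'$ are uniform, and $\nu(a_i=a)$ is proportional to $1/r(a)$. Put
\[
u(s):=\tfrac14\chi(g)\rho^{a_1+\cdots+a_n},\qquad p(s):=(1+u(s))\nu(s).
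\]
Since $\rho^{nK}<2$, we have $|u|\leq\frac12$. By (\ref{eq:line}), $p$ is a
probability distribution, and $\nu/2\leq p\leq3\nu/2$. We take $p$ as the
prior.

Let $N$ be the number of players with $a_i>0$. Since $\nu(a_i>0)\leq1/(nK)$,
\begin{equation}\label{eq:N}
\E_\nu N\leq1/K,\qquad \nu(N=l)\leq K^{-l}/l! .
\end{equation}
Finally, let $\gap(g)\geq0$ be the difference between the two largest
coordinates of $V(g)$.

\begin{lemma}\label{lem:flow}
Under this information structure every Bayes--Nash equilibrium of every
mechanism satisfies
\[
\E_\nu\bigl[u\,((n-1)W+B)\bigr]\leq2nK^2\,\E_\nu I
+\frac{6n}K\,\E_\nu\bigl[(N+1)\one[\gap(g)\leq6N+6]\bigr].
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $y(s)$ be the expected lottery and $U_i(s)$ the expected utility of player
$i$ at the signal profile $s$. Then $\sum_iU_i=W-I-B$.

\step{The flow.}
An \emph{$i$-move} $s\to s'$ changes only the signal of player $i$. If
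$a_i<K-1$, it increases $a_i$ by one and has weight $\omega:=p(s)r(a_i)$. If
$a_i=K-1$, there is one move to $(g_i',g_i'',0)$ for each $g_i''\in G_i$, with
weight $\omega:=p(s)r(a_i)/|G_i|$.

The $i$-moves leaving $s$ have total weight $\nu(s)r(a_i)(1+u(s))$. The product
$\nu(s)r(a_i)$ does not depend on $s_i$. So the $i$-moves entering $s$ have
total weight
\begin{equation}\label{eq:in}
\nu(s)R\,(1+u(s)/\rho)\ \text{ if }a_i>0,\qquad\quad \nu(s)\ \text{ if }a_i=0,
\end{equation}
where the second case uses (\ref{eq:line}). In both cases outflow minus inflow
equals $\nu(s)u(s)$, which is the same for all players. Hence for every
function $\phi$ and every $i$,
\begin{equation}\label{eq:div}
\sum_{i\text{-moves}}\omega\,(\phi(s)-\phi(s'))=\E_\nu[u\phi].
\end{equation}

\step{The incentive constraints.}
For an $i$-move put $e:=\theta_i(s_i')-\theta_i(s_i)$. If player $i$ has signal
$s_i$ and behaves as if he had $s_i'$, he obtains $U_i(s')-e\cdot y(s')$ at the
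profile $s$. This is not profitable in expectation over $s_{-i}$. Each weight
is $p(s)$ times a factor that depends only on $s_i$ and $s_i'$. Therefore
\[
0\leq\sum_{i\text{-moves}}\omega\,\bigl(U_i(s)-U_i(s')+e\cdot y(s')\bigr).
\]
Sum over $i$, and use (\ref{eq:div}) for $\phi=U_i$ and for $\phi=W$. This
gives
\begin{equation}\label{eq:main}
\E_\nu\bigl[u\,((n-1)W+I+B)\bigr]\leq
\sum_{\text{all moves}}\omega\,\bigl(e\cdot y(s')-W(s')+W(s)\bigr).
\end{equation}

\step{The right side.}
Fix $i$, $s_{-i}$, $g_i$ and $g_i'$. Then $e=(g_i'-g_i)/K$ for all moves out of
the signals $(g_i,g_i',a-1)$, where $a=1,\ldots,K$. Put
\[
w:=1+|\{j\neq i:a_j>0\}|,\qquad \psi(a):=W(g_i+ae,\theta_{-i}),
\]
where $W$ is extended beyond $\Theta$ by its defining formula. The function
$\psi$ is convex. So $\Delta_a:=\psi(a)-\psi(a-1)$ is nondecreasing, and
$|\Delta_a|\leq2/K$. For a move out of $(g_i,g_i',a-1)$ we have
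$W(s')-W(s)=\Delta_a$. Evaluating the lottery $y(s')$ at the type $g_i+(a+w)e$
gives
\[
\psi(a+w)\geq\psi(a)-I(s')+w\,e\cdot y(s').
\]
Consequently
\begin{equation}\label{eq:one}
e\cdot y(s')-W(s')+W(s)\leq I(s')/w+\Delta_{a+w}-\Delta_a .
\end{equation}

Consider the terms $I(s')/w$. At a given profile $s'$ each of the $N$ players
with $a_i>0$ has $w=N$. By (\ref{eq:in}) these terms contribute at most
$(n+\frac32R)\E_\nu I$ to (\ref{eq:main}).

For the other terms,
\[
\sum_{a=1}^K(\Delta_{a+w}-\Delta_a)=\sum_{a=1}^w(\Delta_{K+a}-\Delta_a)
\leq\frac{4w}K .
\]
This sum is zero if $\gap(g)>6w$. Indeed, for $0\leq a\leq K+w$ each coordinate
of $V(g_i+ae,\theta_{-i})$ differs from that of $V(g)$ by at most
$2(w-1)+2(K+w)/K\leq3w$. So one decision is optimal throughout, and $\psi$ is
affine on this range. The terms $\Delta_{a+w}-\Delta_a$ are nonnegative, and
for each $a$ the moves have total weight at most
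$\frac32\nu(s_{-i})/|G_i|^2$. As $w\leq N+1$, for each $i$ these terms
contribute at most
\[
\frac6K\,\E_\nu\bigl[(N+1)\one[\gap(g)\leq6N+6]\bigr].
\]
It remains to note that $-\E_\nu[uI]\leq\frac12\E_\nu I$ and
$n+\frac32R+\frac12\leq2nK^2$. \HB

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:many}$(iii)$.}

\step{Step 1: The number of projects.}

Put $b_j:=\binom nj2^{-n}$, $q_j:=\sum_{l\geq j}b_l$ and
$k_0:=\lceil n/2\rceil$. Then $k_0\leq3n/4$ and $q_{k_0}\geq\frac12$. Let $k$
be the largest integer in $[k_0,3n/4]$ with $q_k\geq1/(4m)$, and put
\[
M:=\lceil1/(4q_k)\rceil\leq m,\qquad\mu:=Mb_k .
\]
We claim that $\mu\geq\lambda/16$. With $\zeta_j:=b_j/q_j$ it suffices to show
$\zeta_k\geq\lambda/4$. The ratios $b_{j+1}/b_j=(n-j)/(j+1)$ decrease in $j$.
So $\zeta_j$ is nondecreasing, and comparison with a geometric series gives
\[
\zeta_k\geq1-\frac{n-k}{k+1}\geq\frac{2k+1-n}n .
\]
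If $k+1>3n/4$, then $2k+1-n\geq\max\{1,n/2-1\}\geq n/4$, and we are done.
Otherwise $q_{k+1}<1/(4m)$. Since $k-k_0+1\leq2k+1-n\leq n\zeta_k$,
\[
\frac1{2m}>\frac{q_{k+1}}{q_{k_0}}=\prod_{j=k_0}^k(1-\zeta_j)
\geq(1-\zeta_k)^{n\zeta_k}.
\]
Either $\zeta_k>\frac12$, or $1-\zeta_k\geq e^{-2\zeta_k}$ and so
$2n\zeta_k^2\geq\ln(2m)\geq\ln(m+1)$. In both cases the claim follows.

We use only $M$ projects. The others are worth $0$ to all types below, so they
can be identified with decision $0$.

\step{Step 2: The types.}

Take words $z^1,\ldots,z^M\in\{0,1\}^n$, each with an even number of zeros, and
take $h\in\{k-1,k,k+1\}\subseteq[0,n]$. Let $G_i$ consist of two types, indexed
by a bit $\xi_i$:
\[
g_i(d):=\one[z_i^d=\xi_i]-h/n\qquad(d=1,\ldots,M).
\]
Let $\chi:=\pm(-1)^{\xi_1+\cdots+\xi_n}$, which satisfies (\ref{eq:line}). Let
$A_d$ be the number of positions in which $z^d$ and $\xi$ agree, and put
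$A:=\max_dA_d$. Then $V(g)(d)=A_d-h$. Every $A_d$ has the parity of
$\sum_i\xi_i$, so $\chi$ is constant on the event $A=k$.

For an integer $v\geq1$ let $C_v$ be the event that $|A_d-k|\leq v$ for some
$d$, or that $A_d,A_{d'}\geq k$ and $|A_d-A_{d'}|\leq v$ for some $d\neq d'$.
Then $\gap(g)\leq v-1$ implies $C_v$. Indeed, if decision $0$ is one of the two
best, the first alternative holds. Otherwise the two best projects have
$A_d,A_{d'}\geq h\geq k-1$. Then either one of these numbers is $k-1$, or the
second alternative holds.

Now draw the words independently and uniformly among those with an even number
of zeros, and draw $\xi$ uniformly. Then $\PP(A_d=j)=b_j$. Given $\xi$, the
$A_d$ are independent and $\PP(A_d=j\mid\xi)\leq2b_j$. As
$(M-1)q_k\leq\frac14$,
\begin{equation}\label{eq:hit}
\PP(A=k)\geq Mb_k\bigl(1-2(M-1)q_k\bigr)\geq\mu/2 .
\end{equation}
Since $n/2\leq k\leq3n/4$, we have $b_j\leq b_k$ for $j\geq k$ and
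$b_j\leq3^{k-j}b_k$ for $j<k$. So a union bound gives
\begin{equation}\label{eq:tie}
\PP(C_v)\leq M(2v+1)3^vb_k+2M(M-1)q_k(2v+1)b_k\leq11^v\mu .
\end{equation}

\step{Step 3: The choice of $h$ and of the sign.}

Fix the words. At a signal profile $s$ the function $W$ equals
$W_h:=(\tilde A(s)-h)^+$, where $\tilde A$ does not depend on $h$ and
$|\tilde A-A|\leq N$. We have
\[
W_{k-1}-2W_k+W_{k+1}=(1-|\tilde A-k|)^+ .
\]
If $N=0$, this equals $\one[A=k]$, and $u=\chi/4$. If $N\geq1$, it is at most
$1$ and vanishes outside $C_N$. Choose $h$ and the sign of $\chi$ to maximize
$\Gamma:=\E_\nu[uW_h]$. Then $\Gamma\geq0$ and
\[
4\Gamma\geq\tfrac14\nu(N=0,\,A=k)-\tfrac12\nu(N\geq1,\,C_N).
\]

\step{Step 4: Conclusion.}

In a feasible mechanism $B\geq0$, so
$-\E_\nu[uB]\leq\frac12\E_\nu B\leq\E_pB$. Also $\E_\nu I\leq2\E_pI$ and
$n-1\geq n/2$. By Lemma \ref{lem:flow}, every Bayes--Nash equilibrium satisfies
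\begin{align*}
\frac{\E_pB+4nK^2\,\E_pI}n\geq{}&\frac1{32}\nu(N=0,\,A=k)
-\frac1{16}\nu(N\geq1,\,C_N)\\
&-\frac6K\,\E_\nu\bigl[(N+1)\one[C_{6N+7}]\bigr].
\end{align*}
The right side depends on the words but not on the mechanism. Under $\nu$ the
vector $\xi$ is uniform and independent of $N$. So by (\ref{eq:N}),
(\ref{eq:hit}) and (\ref{eq:tie}) the average of the right side over the words
is at least
\[
\mu\left[\frac{1-1/K}{64}-\frac1{16}\sum_{l\geq1}\frac{11^l}{K^l\,l!}
-\frac6K\sum_{l\geq0}\frac{(l+1)11^{6l+7}}{K^l\,l!}\right].
\]
The bracket depends only on $K$ and tends to $\frac1{64}$ as $K\to\infty$. Fix
an absolute constant $K$ for which it is at least $\frac1{100}$, and fix words
for which the right side is at least its average. Then
$\E_pB+4nK^2\,\E_pI\geq n\lambda/1600$. So $\kappa:=1/(6400K^2)$ will do. \HB

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:public}$(iii)$.}

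Take the information structure of Theorem \ref{thm:many}$(iii)$ for $m=1$ and
multiply all types by $c/n$. The resulting values
$x_i=\frac cn(1+\theta_i(1))$ lie in $[0,c]$. Taxes, deficit and inefficiency
scale by the same factor, so the bound becomes $\kappa c\sqrt{\ln2/n}$. \HB

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:point}.}

By rescaling we may assume that all values lie in $[-1,1]$. Fix $G$ and a
function $\chi$ satisfying (\ref{eq:line}). Apply Lemma \ref{lem:flow} to the
equilibrium given by the hypothesis. Since $I=0$, the right side is at most
$12n/K$. On the left side the profiles with $N\geq1$ contribute $O(1/K)$,
because $W$ and $b$ are bounded. If $N=0$, the type profile is $g$ and
$u=\chi(g)/4$. Letting $K\to\infty$ we obtain
\begin{equation}\label{eq:box}
\sum_{g\in G}\ \min_{0\leq\beta\leq b(g)}\chi(g)\bigl((n-1)W(g)+\beta\bigr)\leq0 .
\end{equation}

The solutions of (\ref{eq:line}) form the orthogonal complement of the split
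functions in $\mathbb{R}^G$. By (\ref{eq:box}), the compact convex set
$\{(n-1)W+\beta:0\leq\beta\leq b\}\subseteq\mathbb{R}^G$ cannot be strictly
separated from the split functions. So it contains one of them.

Now consider the compact product $\prod_{\theta\in\Theta}[0,b(\theta)]$. For
$\theta^0,\theta^1\in\Theta$ impose on its elements $\beta$ the closed
condition
\[
\sum_{\xi\in\{0,1\}^n}(-1)^{\xi_1+\cdots+\xi_n}\,
\bigl((n-1)W+\beta\bigr)(\theta_1^{\xi_1},\ldots,\theta_n^{\xi_n})=0 .
\]
Any finitely many of these conditions involve only one finite product $G$. Such
alternating sums vanish on split functions, so by the previous paragraph these
conditions can be met together. By compactness some $\beta$ meets all of them.

Fix $\theta^0$ and solve for the term with $\xi=(1,\ldots,1)$. This shows that
$(n-1)W+\beta$ is split on $\Theta$, say equal to $-\sum_ih_i(\theta_{-i})$.
The Groves mechanism with these functions $h_i$ has deficit $\beta$. \HB

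\end{document}
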